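# MODALITY VALUE WITHOUT OVERLAP: EXACT IDENTIFICATION AND MINIMAX RATES UNDER CENSORING AND SELECTIVE ACQUISITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The value of an omics modality can be measured by the concordance that a fixed survival predictor loses when the modality is removed. Recent work identifies this value under right censoring and selective acquisition, provided that every patient's assay probability is bounded away from zero. We replace that requirement by a necessary and sufficient condition, which can hold even when no patient with an observed event is assayed. When the condition fails, an explicit index gives the worst-case width of the identified set within a universal factor. We then determine the attainable accuracy. For a known design with about $n_1$ assayed events and $n_0$ assayed censored patients, and rank discordance at most $q$, the minimax squared error has order
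$$\min\Big\{q^2,\ \frac{q}{n_1},\ \sqrt{\frac{q}{n_0n_1}},\ \Big(\frac{q}{n_0}\Big)^{2/3}\Big\}.$$
The survival and censoring laws are unknown, and no smoothness is assumed between scores and survival. We also find the minimax rate when an outcome-free reference panel is available. With order $n$ panel members and assayed censored patients, order $n^{1/3}$ assayed events are necessary and sufficient for root-$n$ estimation.

## 1 INTRODUCTION

Omics assays are usually run on part of a cohort, and that part may be chosen using follow-up information. The paper *Modality Value Is a Paired Comparison* [1] studies the concordance gain from a modality in this setting. Its joint-identification theorem shows that acquisition and censoring weights recover the population gain under independent censoring and overlap. It also gives an approximate calculation in which the weight noise of a paired estimator is proportional to the discordance probability $q$.

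These results do not say which designs identify the gain, or how well any estimator can do. Overlap excludes studies that assay only patients with events, and studies that can collect specimens only from patients who are still alive. Near either extreme, the variance of the jointly weighted estimator diverges.

Our starting point is that the two kinds of patients can substitute for each other. A patient censored at time $c$ is a draw from the population surviving beyond $c$. Comparing two such populations reveals the concordance of the patients who failed in between, because the contribution of their common survivors cancels.

**Contributions.**

1. **An exact identification theorem** (Theorem 1). We characterise the designs that identify modality value, allowing zero acquisition probabilities and censoring that depends on clinical covariates. Every such design admits a consistent weighted paired estimator. For the remaining designs we bound the worst-case identification error from both sides.
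2. **The minimax rate in $(q,n_0,n_1)$** (Theorem 2). The bounds match in finite samples, without logarithmic factors, including when $n_0=0$ or $n_1=0$. Proportionality to $q$ is one of four regimes, and joint weighting can lose an unbounded factor.
3. **The minimax rate with a reference panel** (Theorem 3). With no assayed events, a panel improves the optimal error from $n^{-1/3}$ to $n^{-2/5}$. Adding order $n^{1/3}$ assayed events gives $n^{-1/2}$.

## 2 RELATED WORK

**Concordance, censoring, and two-phase sampling.** The estimand and its paired form come from [1], which builds on the censoring weights of Uno et al. [2]. Efficient estimation of concordance and survival variable importance with fully observed markers is treated in [3; 4]. Robins et al. [5] and Nan et al. [6] give information bounds for missing covariates, and Zheng et al. [7] estimate incremental biomarker value by augmented weighting. These approaches to missing covariates use positive sampling probabilities. Semi-supervised U-statistics [8], including the censored version of Xu and Tan [9], use a labelled sample representative of the population. Komiyama and Matsuda [10] derive sharp concordance bounds under dependent censoring with all scores observed. Here the scores are missing, possibly for an entire outcome class.

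**Learning from events or from survivors.** Recovering a joint law from uncensored observations alone is classical [11; 12]. Yashin et al. [13] infer genotype-specific mortality from genotype frequencies among survivors. The current status model with marks has a similar inverse structure [14]. Theorem 1 determines what the two sources of information identify together. The random-sign lower bound in Theorem 3 follows the method of Bickel and Ritov [15] for quadratic functionals. The exponent $2/5$ is what their rate formally suggests for half a derivative of a Lipschitz function. To our knowledge, neither the identification index nor the rates below have been obtained for this problem.

## 3 SETUP, ESTIMAND AND THEORY

**Setup.** A patient has covariates $X=(X_c,X_m)$, event time $T$, censoring time $C$ and acquisition indicator $A$. Put $Y=\min(T,C)$, $\delta=\mathbf 1\{T\le C\}$ and $Z=(X_c,Y,\delta)$. We observe $n$ independent copies of $(Z,A,AX_m)$. A fixed predictor gives scores $\eta^+=f(X_c,X_m)$ and $\eta^-=f(X_c,0)$.

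**Estimand.** With half credit for tied scores, the modality value of [1] is
$$\Delta=\frac{E[\kappa_{12}d_{12}]}{E\kappa_{12}},\qquad \kappa_{12}=\mathbf 1\{T_1<T_2\},$$
$$d_{12}=d(X_1,X_2)=\tfrac12\{\operatorname{sgn}(\eta_1^+-\eta_2^+)-\operatorname{sgn}(\eta_1^--\eta_2^-)\}.$$
We assume $E\kappa_{12}>0$. The kernel $d$ is antisymmetric and $|d|\le1$.

**Assumptions.**

- **(B1) Censoring.** $C\perp(X_m,T)\mid X_c$, and $P(\delta=1\mid X_c,T)>0$ almost surely.
- **(B2) Acquisition.** $P(A=1\mid X,T,C)=e(Z)$. The function $e$ may vanish.
- **(B3) Responsive predictor.** There are constants $z_0<z_1<z_2$ and measurable maps $x^{(j)}$ with $f(x_c,x^{(j)}(x_c))=z_j$ for all $x_c$ and $j=0,1,2$.

For these observed data, (B1) and (B2) follow from the assumptions of [1, Theorem 1]. Condition (B3) is used only for lower bounds. Every linear predictor with a nonzero omics coefficient satisfies it.

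**Joint identification.** Define
$$e_*=P(A=1,\delta=1\mid X_c,T),\qquad \nu(B\mid X_c)=P(Y\in B,\delta=0,A=1\mid X_c),\qquad V=\nu([0,T)\mid X_c).$$
Thus $e_*$ is the chance of being assayed with an observed event, and $V$ is the mass of assayed censoring times preceding $T$. Patients with $e_*=0$ fall into two sets,
$$\mathcal U_0=\{e_*=0,\ V=0\},\qquad \mathcal U_1=\{e_*=0,\ V>0\}.$$
Let $\zeta(t)=P(T>t)-P(T<t)$, and let $\bar\zeta$ be a conditional median of $\zeta(T)$ given $(X_c,V,\mathbf 1_{\mathcal U_1})$. Our index is
$$\omega=P(\mathcal U_0)+E\big[\,|\zeta(T)-\bar\zeta|\,\mathbf 1_{\mathcal U_1}\big].$$
It depends only on the law $Q$ of $(Z,A)$ (Lemma 1), so it involves no omics values. Let $W(Q)$ be the supremum of $|\Delta(P)-\Delta(P')|$ over pairs of laws that satisfy (B1)–(B2), induce $Q$, and have the same observed-data law.

**Theorem 1 (exact identification).** *Assume (B1)–(B2).*

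*(a) $W(Q)\le\omega/E\kappa_{12}$.*

*(b) If $T$ has no atoms and (B3) holds, then*
$$\omega/6\le W(Q)\le2\omega.$$
*In particular, $\Delta$ is identified for every law of the omics block if and only if $\omega=0$.*

*(c) If $\omega=0$, there are weights $w_n$, depending only on $Q$, such that*
$$\frac1{n(n-1)}\sum_{i\ne j}A_iA_j\,w_n(Z_i,Z_j)\,d_{ij}\longrightarrow\Delta\quad\text{in }L^2,$$
*uniformly over predictors and over laws inducing $Q$.*

*(d) If $T$ has no atoms given $X_c$, then $\omega=0$ if and only if, almost surely,*
$$e(X_c,T,1)>0\quad\text{or}\quad T\in\operatorname{supp}\nu(\cdot\mid X_c).$$

Each event time therefore needs to be covered by assayed events or by assayed censored patients. Which of the two covers it can vary with time and with clinical covariates.

**Acquisition that depends on latent survival.** The event-only weights of [11; 12] remain valid under a weaker condition than (B2).

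**Proposition 1.** *Assume (B1), $A\perp X_m\mid(X_c,T,C)$, and $e_*>0$ almost surely. Then $\Delta$ is identified. With $\xi=A\delta/e_*$,*
$$\frac{\sum_{i\ne j}\xi_i\xi_j\mathbf 1\{Y_i<Y_j\}d_{ij}}{\sum_{i\ne j}\xi_i\xi_j\mathbf 1\{Y_i<Y_j\}}\longrightarrow\Delta\quad\text{almost surely}.$$

This qualifies the conclusion of [1] that dependence on latent $T$ permits only interval identification. In its counterexample, half of the event times lie beyond all follow-up. The two laws constructed there remain indistinguishable even if everyone is assayed.

**Minimax rates.** Fix $L\ge2$ and a known design with
$$\varepsilon_\delta\le e(X_c,Y,\delta)\le L\varepsilon_\delta,\qquad \varepsilon_0,\varepsilon_1\in[0,1].$$
Put $n_0=n\varepsilon_0$ and $n_1=n\varepsilon_1$. For $q\in(0,1]$, let $\mathcal P(q)$ consist of the laws satisfying (B2) and the following conditions:

- $C\perp(X,T)$ and $P(C>1)\ge1/L$;
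- $T\in[0,1]$ has a density between $1/L$ and $L$, and $P(C\in B)\ge|B|/L$ for Borel $B\subset[0,1]$;
- $P(d_{12}\ne0)\le q$.

By symmetry, the last probability equals the discordance $P(d_{12}\ne0\mid\kappa_{12}=1)$ of [1]. On this class, $n_1$ and $n_0$ are the expected numbers of assayed events and assayed censored patients, up to constants. Write
$$\mathcal R(q)=\inf_{\hat\Delta}\sup_{P\in\mathcal P(q)}E(\hat\Delta-\Delta)^2 .$$
Constants in $\lesssim$ and $\asymp$ depend only on $L$, and division by zero gives $+\infty$.

**Theorem 2 (minimax rate).** *Under (B3), for all $n\ge6$, $q\in(0,1]$ and $\varepsilon_0,\varepsilon_1\in[0,1]$,*
$$\mathcal R(q)\asymp\min\Big\{q^2,\ \frac q{n_1},\ \sqrt{\frac q{n_0n_1}},\ \Big(\frac q{n_0}\Big)^{2/3}\Big\}.$$

Three consequences follow.

(i) Reporting zero is rate-optimal exactly when $n_1\lesssim1/q$ and $n_0\lesssim1/q^2$.

(ii) Assaying censored patients improves the rate exactly when $n_0\gg\max(q^{-2},n_1/q)$.

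(iii) At one law in $\mathcal P(q)$, the jointly weighted estimators of [1], with true uncapped weights, have asymptotic variance of order $q/n_0+q/n_1$ (Appendix A.7). Its ratio to the minimax risk is at least of order $\max\{n_1/n_0,\sqrt{qn_0/n_1}\}$, which diverges with imbalance in either direction.

**A reference panel.** Suppose we also observe $n_p\ge0$ independent draws of $X$ from the same population, without outcomes.

**Theorem 3 (minimax rate with a panel).** *Under (B3), if $n\ge6$ and $n_0+n_1\ge2$, the minimax risk over $\mathcal P(1)$ has order*
$$\frac1{n_0+n_1}+\frac1{n_p+n_1+\sqrt{n_0n_1}+n_0^{2/3}}+\frac1{n_1^2+n_0^{1/2}n_1^{3/2}+n_0^{4/5}}.$$
*In particular, if $n_0\asymp n_p\asymp n$, the risk has order $n^{-4/5}$ when $n_1=0$, and has order $1/n$ if and only if $n_1\gtrsim n^{1/3}$.*

## 4 THE ESTIMATOR AND THREE SOURCES OF ERROR

**Cancellation of common survivors.** Write $S(t)=P(T>t)$ and $G(t)=P(C>t)$. On $\mathcal P(q)$ we have $\Delta=2\theta$, where $\theta=E[\kappa_{12}d_{12}]$. For $c\le c'$, antisymmetry gives $E[d_{12}\mathbf 1\{T_1>c',T_2>c'\}]=0$. Hence
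$$E[d_{12}\mathbf 1\{T_1>c,\ T_2>c'\}]=E[d_{12}\mathbf 1\{c<T_1\le c'<T_2\}].\tag{1}$$
The left side can be estimated from patients censored at $c$ and $c'$. We sum such terms along a grid and use assayed events for the pairs that the grid misses.

**Preparation.** Retain each assay independently with probability $\varepsilon_\delta/e(Z)$. The indicator $A'$ of a retained assay satisfies $P(A'=1\mid X,T,C)=\varepsilon_\delta$. Take three disjoint parts of the cohort, each of size $n'=\lfloor n/3\rfloor$.

**Part 1: marginal curves.** Let $\hat G$ be the censoring Kaplan–Meier estimator, floored at $1/L$. Let $\hat H(t)$ be the fraction of patients with $Y>t$, and set
$$\hat S(t)=\min\{\hat H(t)/\hat G(t),\ L(1-t)\}.$$

**Part 2: survivor pairs.** Choose a cell width $b=1/K$. For $k=1,\dots,K$, let $J_k$ contain the retained censored patients with $Y\in[(k-1)b,kb)$. If there are none, insert one placeholder whose time is the cell midpoint, and set $d_{ij}=0$ for every pair containing it. If a panel is used, let $J_0$ be the panel, give its members time $0$, and put $k_0=0$. Otherwise put $k_0=1$. Writing $\operatorname{avg}_k$ for the average over $(i,j)\in J_k\times J_{k+1}$, define
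$$\hat\theta_0=\sum_{k=k_0}^{K-1}\operatorname{avg}_k\hat S(Y_i)\hat S(Y_j)d_{ij},\qquad r(s,t)=\mathbf 1\{s<t\}-\sum_{k=k_0}^{K-1}\operatorname{avg}_k\mathbf 1\{Y_i<s\le Y_j<t\}.$$

**Part 3: event pairs.** When $\varepsilon_1>0$, put $\hat\xi_i=A_i'\delta_i/\{\varepsilon_1\hat G(Y_i)\}$ and
$$\hat\theta_1=\frac1{n'(n'-1)}\sum_{i\ne j}\hat\xi_i\hat\xi_j\,r(Y_i,Y_j)\,d_{ij}.$$
The *event-only* estimator skips Part 2 and reports $2\hat\theta_1$ with $r(s,t)=\mathbf 1\{s<t\}$. The four rates in Theorem 2 are attained as follows.

| Smallest term | Estimator | Order of $b$ |
|---|---|---|
| $q^2$ | $0$ | not used |
| $q/n_1$ | event-only | not used |
| $\sqrt{q/(n_0n_1)}$ | $2(\hat\theta_0+\hat\theta_1)$ | $\sqrt{qn_1/n_0}$ |
| $(q/n_0)^{2/3}$ | $2\hat\theta_0$ | $(q/n_0)^{1/3}$ |

**Three sources of error.** The first term in Theorem 3 is ordinary sampling error. The second comes from early failures, which few assayed censoring times precede. A panel reduces this term. The third comes from pairs with nearly equal event times. Their ordering can change without changing the law of $X$, so no panel reduces it.

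## 5 LIMITATIONS

(1) The bounds are worst-case statements. A particular omics law can be identified when $\omega>0$, or be easier to estimate than the minimax rate suggests. (2) The weights in Theorem 1(c) and Proposition 1 use the true $Q$. Theorems 2 and 3 estimate the survival and censoring curves, but require a known design, marginally independent censoring and the stated density bounds. (3) Tuning uses $q$ and $L$, and Theorem 3 does not track dependence on $q$. (4) We determine rates up to constants. The exact semiparametric efficiency bound asked about in [1] is not computed.

## 6 CONCLUSION

Modality value is identified whenever each event time is covered by assayed events or by assayed survivors. For continuous event times, no weaker condition on the design suffices for all omics laws. The antisymmetry of the paired kernel lets one estimator combine the two kinds of assays, and that estimator attains the minimax rate across all their relative sample sizes.

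## A PROOFS

### A.0 Preliminaries

All spaces are standard Borel. Write $\tau(\eta)$ for the concordance of a score, so that $\Delta=\tau(\eta^+)-\tau(\eta^-)$. By symmetry,
$$\tau(\eta)=\frac12+\frac{E[\operatorname{sgn}(\eta_1-\eta_2)\operatorname{sgn}(T_2-T_1)]}{4E\kappa_{12}}.\tag{2}$$
The variable $T$ is almost surely a function of $\zeta(T)$: it is the quantile of level $(1-\zeta(T))/2$.

Every lower bound uses the following construction. Keep the law of $(X_c,T,C,A)$ fixed. Draw a marker $M\in\{0,1,2\}$, independent of $(C,A)$ given $(X_c,T)$, and set $X_m=x^{(M)}(X_c)$. This preserves (B1), (B2), $Q$ and $\tau(\eta^-)$. If $M\in\{0,1\}$ and $T$ has no atoms, (2) becomes
$$\tau(\eta^+)=\tfrac12+E[M\zeta(T)].\tag{3}$$

### A.1 Lemma 1 (what the data determine)

**Lemma 1.** *Under (B1), $Q$ determines the law of $(X_c,T)$, the function $e_*$, and $\omega$. Two laws satisfying (B1)–(B2) with the same $Q$ have the same observed-data law if and only if they agree on*

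*(i) the law of $(X,T)$ restricted to $\{e_*>0\}$, and*

*(ii) the law of $(X,V)$ restricted to $\{V>0\}$.*

*Proof.* Given $X_c$, the hazard measure of $T$ equals $P(Y\in dt,\delta=1\mid X_c)/P(Y\ge t\mid X_c)$ wherever the denominator is positive. By (B1), this interval carries all the mass of $T$. The product-limit formula therefore recovers the law of $(X_c,T)$. The function $e_*$ is the density of $P((X_c,Y)\in\cdot,\,A=1,\delta=1)$ with respect to that law. The kernel $\nu$ is read directly from $Q$, so $\omega$ is determined too.

Unassayed patients contribute only through $Q$. Since $(A,C)\perp X_m\mid(X_c,T)$, assayed events have sub-probability law $e_*\,dP_{X,T}$. Agreement of this law is equivalent to (i).

Given $X_c$, $Y=c$, $\delta=0$ and $A=1$, conditions (B1)–(B2) show that $X$ has law $P(X\in\cdot\mid X_c,T>c)$. The laws of assayed censored patients therefore agree exactly when $P(X\in\cdot,\,T>c\mid X_c)$ agrees for $\nu(\cdot\mid X_c)$-almost every $c$.

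Fix $X_c$. For $0<u<\nu([0,\infty)\mid X_c)$, put $c_u=\inf\{c:\nu([0,c]\mid X_c)>u\}$. The map $u\mapsto c_u$ sends Lebesgue measure to $\nu(\cdot\mid X_c)$, and $\{T>c_u\}=\{V>u\}$. For larger $u$, the event $\{V>u\}$ is empty. The condition is thus agreement of $P(X\in\cdot,\,V>u\mid X_c)$ for almost every $u>0$. By right continuity in $u$, this is (ii). ∎

### A.2 Theorem 1 and Proposition 1

Write $\omega_1=E[|\zeta(T)-\bar\zeta|\mathbf 1_{\mathcal U_1}]$.

*Proof of Theorem 1(a).* Let $P$ and $P'$ have the same observed-data law. By Lemma 1, $\tau(\eta^-)$ is the same under both. Subtracting the contribution of (i) from (ii) shows that they agree on the law of $(X,V)$ restricted to $\mathcal U_1$. We can therefore couple $(X,T)\sim P$ and $(X',T')\sim P'$ so that both fall in the same one of the three sets below, with

- $(X,T)=(X',T')$ on $\{e_*>0\}$;
- $(X,V)=(X',V')$ on $\mathcal U_1$;
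- $T=T'$ on $\mathcal U_0$.

Then $\Pr(X\ne X')\le P(\mathcal U_0)$. The two copies share $\bar\zeta$ on $\mathcal U_1$, so $E|\zeta(T)-\zeta(T')|\le2\omega_1$.

Take two independent copies of the coupling. Replacing both scores changes the expectation in (2) by at most $4P(\mathcal U_0)$. Monotonicity of the sign function gives
$$E|\operatorname{sgn}(T-t)-\operatorname{sgn}(T-t')|=|\zeta(t)-\zeta(t')|,$$
as in the comparison of Kendall's distance with the footrule [16]. Replacing the two event times in turn therefore changes that expectation by at most $4\omega_1$. Division by $4E\kappa_{12}$ proves (a).

*Proof of (b).* Here $E\kappa_{12}=1/2$, which gives the upper bound, and $\zeta(T)$ is uniform on $[-1,1]$. Put $D=\mathcal U_0\cap\{|\zeta(T)|\le1/2\}$.

Define $\varphi(X_c,T)$ to be $0$ on $\{e_*>0\}$, $\operatorname{sgn}\zeta(T)$ on $\mathcal U_0$, and $\operatorname{sgn}(\zeta(T)-\bar\zeta)$ on $\mathcal U_1$. On the ties $\zeta(T)=\bar\zeta$ in $\mathcal U_1$, instead choose its value in $[-1,1]$ so that $E[\varphi\mathbf 1_{\mathcal U_1}\mid X_c,V]=0$. This is possible because $\bar\zeta$ is a median.

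By Lemma 1, the two binary markers with $P(M=1\mid X_c,T)=(1\pm\varphi)/2$ give the same observed-data law. By (3),
$$W(Q)\ge E[\varphi\zeta(T)]=\omega_1+E[|\zeta(T)|\mathbf 1_{\mathcal U_0}]\ge\tfrac12\{\omega-P(D)\}.$$

For a second pair of laws, let $M$ be $2$, $1$ or $0$ according as $\zeta(T)>1/2$, $|\zeta(T)|\le1/2$ or $\zeta(T)<-1/2$. For the alternative, replace $M$ on $D$ by a fair draw from $\{0,2\}$. The observed-data law is unchanged because $D\subset\mathcal U_0$.

Pairs with both members in the middle band have mean sign product zero under both laws. Pairs with one member in $D$ and one outside the middle band have probability $P(D)$, and their mean sign product falls from $1$ to $1/2$. Other pairs are unchanged. Thus (2) gives $W(Q)\ge P(D)/4$. Combining the two bounds with weights $1/3$ and $2/3$ gives $W(Q)\ge\omega/6$.

*Proof of (c).* For bounded $w$, define
$$\Gamma w=E[Aw(Z)\mid X,T]=e_*\,w(X_c,T,1)+\int_{[0,T)}\frac{w(X_c,c,0)}{P(T>c\mid X_c)}\,\nu(dc\mid X_c).$$
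This is a function of $(X_c,T)$ determined by $Q$. We show that the range of $\Gamma$ is dense in $L^1(P_{X_c,T})$.

Suppose $\varphi(X_c,T)$ satisfies $|\varphi|\le1$ and $E[\varphi\,\Gamma w]=0$ for all $w$. Then binary markers with success probabilities $(1\pm\varphi)/2$ give the same law of $(Z,A,AM)$. Lemma 1, applied with $M$ in place of $X_m$, gives $\varphi=0$ on $\{e_*>0\}$ and $E[\varphi\mid X_c,V]=0$ on $\{V>0\}$.

Since $\omega=0$, the set $\mathcal U_0$ is null and $T$ is a function of $(X_c,V)$ on $\mathcal U_1$. Hence $\varphi=\mathbf 1_{\mathcal U_1}\tilde\varphi(X_c,V)$ for a bounded $\tilde\varphi$ vanishing at $V=0$. It follows that $E\varphi^2=E[\varphi\tilde\varphi]=0$. The Hahn–Banach theorem now gives density.

Finite sums of products from a dense subspace are dense in $L^1$ of the product measure. For each integer $l$ there is therefore a bounded function $w^{(l)}(z,z')$, depending only on $Q$, with
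$$E\Big|E[A_1A_2w^{(l)}(Z_1,Z_2)\mid X_1,T_1,X_2,T_2]-\frac{\kappa_{12}}{E\kappa_{12}}\Big|\le\frac1l.$$
The corresponding U-statistic has bias at most $1/l$ and variance at most $4\|w^{(l)}\|_\infty^2/n$. Let $l\to\infty$ slowly enough that the variance tends to zero.

*Proof of (d).* By (B1), $e_*>0$ is almost surely equivalent to $e(X_c,T,1)>0$. Fix $X_c$. On the support of $\nu(\cdot\mid X_c)$, the map $t\mapsto\nu([0,t)\mid X_c)$ is positive and injective after removing the minimum of the support and the endpoints of its complementary intervals. Only countably many points are removed. The stated condition thus implies that $\mathcal U_0$ is null and that $(X_c,V)$ determines $T$ on $\mathcal U_1$. Hence $\omega=0$.

If the condition fails, then for a set of $X_c$ of positive probability, some complementary interval carries positive conditional mass of $\{e_*=0\}$. The variable $V$ is constant on this interval. If that constant is zero, the mass belongs to $\mathcal U_0$. Otherwise it belongs to $\mathcal U_1$, and $\bar\zeta$ is constant on it while $\zeta(T)$ has no conditional atoms. In either case $\omega>0$. ∎

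*Proof of Proposition 1.* The first assertion of Lemma 1 uses only (B1), so $e_*$ is identified. The weight $\xi$ is observed because $T=Y$ when $\delta=1$. The assumptions give $(A,C)\perp X_m\mid(X_c,T)$, so $E[\xi\mid X,T]=1$. The two kernels are therefore integrable, with means $E[\kappa_{12}d_{12}]$ and $E\kappa_{12}$. The strong law for U-statistics completes the proof. ∎

### A.3 Lemma 2 (residual kernel) and Lemma 3 (marginal curves)

From now on $P\in\mathcal P(q)$. Thus $(1-t)/L\le S(t)\le L(1-t)$, and $\rho=\hat S/S$ satisfies $0\le\rho\le L^2$ on $[0,1)$. Since $S(T_1)$ is uniform, $|d|\le1$ and $E|d_{12}|\le q$,
$$E[|d_{12}|\,S(T_1)^{-1/2}]\le\int_0^qu^{-1/2}\,du=2\sqrt q.\tag{4}$$
The same holds with $T_2$ in place of $T_1$.

Let $\mathbb E$ denote integration over two fresh patients, indexed $1$ and $2$, with the data held fixed. Put
$$\theta_0=\sum_{k=k_0}^{K-1}\operatorname{avg}_k\mathbb E[d_{12}\mathbf 1\{Y_i<T_1\le Y_j<T_2\}],\qquad\theta_1=\mathbb E[d_{12}\,r(T_1,T_2)].$$
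By the definition of $r$, $\theta_0+\theta_1=\theta$ for every sample.

**Lemma 2.** *On $(0,1]^2$ we have $0\le r(s,t)\le\mathbf 1\{s<t\}$. With a panel, $r$ vanishes unless $t-s\le2b$. Without a panel, it vanishes unless $t-s\le2b$ or $s\le b$.*

*Proof.* Choose one member uniformly and independently from each $J_k$, and call their times $c_{k_0}\le\dots\le c_K$. Then $r$ is the average over these choices of
$$\mathbf 1\{s<t\}-\sum_k\mathbf 1\{c_k<s\le c_{k+1}<t\}.$$
The sets in the sum are disjoint subsets of $\{s<t\}$. A pair $s<t$ outside all of them satisfies $s\le c_{k_0}$, or $c_k<s<t\le c_{k+1}$ for some $k$, or $s>c_K$. The claim follows from $c_0=0$, $c_1\le b$, $c_{k+1}-c_k\le2b$ and $c_K\ge1-b$. ∎

**Lemma 3.** *For $0\le t<1$,*
$$\|\hat G(t)-G(t)\|_2+\|\rho(t)-1\|_2\lesssim\{nS(t)\}^{-1/2}.$$

*Proof.* Let $R(u)$ count the Part 1 patients with $Y\ge u$, and let $\Lambda$ be the censoring hazard measure. Then $\Lambda([0,1])\le L$. Event and censoring times do not tie. The compensated censoring count $\mathcal M$ is therefore a martingale with predictable variation $\int R(1-\Lambda\{u\})\,d\Lambda$. On $\{R(t)>0\}$, the unfloored Kaplan–Meier estimator $\tilde G$ satisfies the standard identity [17, Section 3.2]
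$$\frac{\tilde G(t)}{G(t)}-1=-\int_{[0,t]}\frac{\tilde G(u-)}{G(u)}\frac{\mathbf 1\{R(u)>0\}}{R(u)}\,d\mathcal M(u).$$

A binomial variable satisfies $E[\mathbf 1\{R>0\}/R]\le2/ER$, and $ER(u)\ge n'S(t)/L$ for $u\le t$. The integral thus has second moment $\lesssim1/\{nS(t)\}$. Also $P(R(t)=0)\le e^{-n'S(t)/L}\lesssim1/\{nS(t)\}$. Flooring cannot increase the error, which proves the bound for $\hat G$.

With $H=SG$, we have $|\hat S-S|\le L|\hat H-H|+L^2H|\hat G-G|$. Since $\|\hat H(t)-H(t)\|_2\le\sqrt{S(t)/n'}$, the bound for $\rho$ follows. ∎

### A.4 Lemma 4 (survivor pairs) and Lemma 5 (event pairs)

**Lemma 4.** *Suppose $n_0b^2\ge1/4$. Put $v=1/n_p$ if a panel is used and $v=1/(n_0b)$ otherwise. Then*
$$E(\hat\theta_0-\theta_0)^2\lesssim qv+\frac q{n_0}+\frac q{n_0^2b^3}+\frac1{n_0^2}.$$

*Proof.* *Cell counts.* Let $N_k$ be the number of actual patients in $J_k$, and put $l_k=K-k+1$. The counts are multinomial, and
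$$EN_k=n'\varepsilon_0\int_{[(k-1)b,kb)}S\,dP_C\gtrsim n_0b^2l_k.$$
Shifting indices in the multinomial formula gives $E(N_k+1)^{-1}\le1/EN_k$ and
$$E\{(N_k+1)(N_{k+1}+1)\}^{-1}\le1/(EN_k\,EN_{k+1}).$$
For $k\ge1$, the variables $v_k=l_kb/(N_k+1)$ therefore satisfy
$$Ev_k\lesssim(n_0b)^{-1},\qquad E[v_kv_{k+1}]\lesssim(n_0b)^{-2}.\tag{5}$$
With a panel, put $v_0=1/n_p$.

*Empty cells.* For the analysis only, give each placeholder $i$ an independent covariate with law $P(X\in\cdot\mid T>Y_i)$. Let $\tilde\theta_0$ be the statistic computed with these covariates. On cell $k$ and its neighbours, $\hat S\le2Ll_kb$. Minkowski's inequality and $n_0b^2\ge1/4$ give, for some $c=c(L)>0$,
$$\|\hat\theta_0-\tilde\theta_0\|_2\lesssim\sum_k(l_kb)^2P(N_k=0)^{1/2}\le b^2\sum_{l\ge1}l^2e^{-cn_0b^2l}\lesssim\frac1{n_0}.$$

Let $\mathcal F$ be generated by Part 1 and by the variables $(Y,\delta,A')$ in Part 2. Given $\mathcal F$, the covariates in the sets $J_k$ are independent, and $X_i$ has law $P(X\in\cdot\mid T>Y_i)$. This law is dominated by $P_X/S(Y_i)$.

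*Bias.* By (1), $E[\tilde\theta_0\mid\mathcal F]$ is the sum defining $\theta_0$ with each term multiplied by $\rho(Y_i)\rho(Y_j)$. Fix the Part 2 times. Lemma 3 and the boundedness of $\rho$ give $\|\rho(Y_i)\rho(Y_j)-1\|_2\lesssim\{nS(Y_j)\}^{-1/2}$. Also $S(Y_j)\ge S(T_2)$ on $\{T_2>Y_j\}$. By Minkowski's inequality, Lemma 2 and (4),
$$\|E[\tilde\theta_0\mid\mathcal F]-\theta_0\|_2\lesssim n^{-1/2}\,\mathbb E[|d_{12}|S(T_2)^{-1/2}]\lesssim\sqrt{q/n}.$$

*Variance.* For $i\in J_k$ put $a_i=\hat S(Y_i)/|J_k|$, so that $\sum_{i\in J_k}a_i^2/S(Y_i)\lesssim v_k$. Define
$$\psi_t(x)=\mathbb E[d(x,X_1)\mathbf 1\{T_1>t\}],\qquad g_k=\frac1{|J_k|}\sum_{j\in J_k}\rho(Y_j)\psi_{Y_j},$$
with $g_k=0$ outside $k_0\le k\le K$.

Apply the Hoeffding decomposition given $\mathcal F$. By antisymmetry, the first-order term for $i\in J_k$ is the centred version of $a_i(g_{k+1}-g_{k-1})(X_i)$. The second-order term for $(i,j)\in J_k\times J_{k+1}$ has variance at most $a_i^2a_j^2q/\{S(Y_i)S(Y_j)\}$. All terms are orthogonal. Writing $\|\cdot\|_X$ for the $L^2(P_X)$ norm, we obtain
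$$\operatorname{Var}(\tilde\theta_0\mid\mathcal F)\lesssim\sum_{k=k_0}^Kv_k\|g_{k+1}-g_{k-1}\|_X^2+q\sum_{k=k_0}^{K-1}v_kv_{k+1}.\tag{6}$$
By (5) and $n_0b\ge1/4$, the last term has expectation $\lesssim q/(n_0^2b^3)+qv$.

Let $\bar g_k$ be $g_k$ with $\rho$ replaced by $1$. Cauchy–Schwarz gives $\|\psi_t\|_X^2\le qS(t)$. By Lemma 3, the expectation of $\|g_k-\bar g_k\|_X^2$ given the Part 2 times is $\lesssim q/n$. Since $\sum_kEv_k\lesssim1$, replacing $g$ by $\bar g$ in (6) costs a constant factor and an additional $O(q/n)$.

For $k=k_0$, we have $\|\bar g_{k_0+1}\|_X^2\le q$, which contributes $O(qv)$. For $k>k_0$,
$$|\bar g_{k+1}(x)-\bar g_{k-1}(x)|\le D_k(x):=\mathbb E\big[|d(x,X_1)|\mathbf 1\{(k-2)b\le T_1\le(k+1)b\}\big].$$
This includes $k=K$, because $\psi_1=0$. We have $D_k\le3Lb$ and $\sum_k\int D_k\,dP_X\le3q$. Hence $\sum_k\|D_k\|_X^2\lesssim bq$, and by (5) these terms contribute $O(q/n_0)$. Collecting the bounds and using $n\ge n_0$ proves the lemma. ∎

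**Lemma 5.** *Suppose that constants $\mu,\lambda$ satisfy, for every sample, $\mathbb E[|d_{12}|r(T_1,T_2)]\le\mu$ and $\mathbb E\,r(t,T_1),\ \mathbb E\,r(T_1,t)\le\lambda$ for all $t\in(0,1]$. Then $|\theta_1|\le\mu$ and, if $n_1>0$,*
$$E(\hat\theta_1-\theta_1)^2\lesssim\frac qn+\frac{\mu\lambda}{n_1}+\frac\mu{n_1^2}.$$
*Up to constants, $(\mu,\lambda)$ can be taken as $(q,1)$ for the event-only estimator, $(b,1)$ without a panel, and $(b,b)$ with a panel.*

*Proof.* The bound on $\theta_1$ is immediate. Condition on Parts 1 and 2. Then $E[\hat\xi\mid X,T]=G(T)/\hat G(T)\le L$ and $E[\hat\xi^2\mid X,T]\le L^2/\varepsilon_1$. The conditional bias is at most a constant times $\mathbb E[|d_{12}|\,|\hat G(T_1)-G(T_1)|]$. By Minkowski's inequality, Lemma 3 and (4), its $L^2$ norm is $\lesssim\sqrt{q/n}$.

The conditional mean of the kernel given patient $1$ is bounded in absolute value by $L\hat\xi_1U$, where $U=\mathbb E[|d_{12}|r\mid X_1,T_1]$. Since $0\le U\le\lambda$ and $\mathbb EU\le\mu$, its second moment is $\lesssim\mu\lambda/\varepsilon_1$. The same holds for patient $2$. The kernel itself has second moment $\lesssim\mu/\varepsilon_1^2$. The U-statistic variance formula gives the stated bound. The values of $(\mu,\lambda)$ follow from Lemma 2 and the density bound on $T$. ∎

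### A.5 Upper bounds in Theorems 2 and 3

Put
$$b_*=\max\{(q/n_0)^{1/3},\ (qn_1/n_0)^{1/2}\},\qquad \Psi(b)=\min\{b^2,\ b/n_1\},$$
with $b_*=\infty$ when $n_0=0$. For $n_0>0$, $b_*$ solves $b\Psi(b)=q/n_0$, so
$$\Psi(b_*)=\frac q{n_0b_*}=\min\Big\{\Big(\frac q{n_0}\Big)^{2/3},\sqrt{\frac q{n_0n_1}}\Big\}.\tag{7}$$
Since $\Psi$ is increasing, the rate claimed in Theorem 2 is $\Psi(\min\{q,b_*\})$.

*Theorem 2 when $b_*\ge q$.* If $qn_1\le1$, report zero. The risk is at most $q^2$ because $|\Delta|\le q$. Otherwise use the event-only estimator, whose risk is $\lesssim q/n_1$ by Lemma 5.

*Theorem 2 when $b_*<q$.* Take $b=1/\lceil1/b_*\rceil\in[b_*/2,b_*]$. Since $n_0b_*^2\ge q/b_*>1$, Lemma 4 applies. Using $n_0b^2\ge1/4$ and $b\le q$, each term in its bound is $\lesssim q/(n_0b)$.

If $n_1b\le1$, report $2\hat\theta_0$. The omitted term satisfies $\theta_1^2\lesssim b^2$. Otherwise report $2(\hat\theta_0+\hat\theta_1)$, for which Lemma 5 adds $O(q/n+b/n_1)$. In both cases the risk is $\lesssim q/(n_0b)+\Psi(b)\lesssim\Psi(b_*)$ by (7).

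*Theorem 3.* Let $m=n_1+\sqrt{n_0n_1}+n_0^{2/3}$. Ignoring the panel gives risk $\lesssim1/m$. This suffices if $n_1>n_0$ or $n_p\le m$.

Otherwise $n_0\ge\max\{1,n_1\}$ and $n_p>m$. Put
$$b_\dagger=\max\{n_0^{-2/5},\sqrt{n_1/n_0}\}\le1,\qquad\text{so that}\qquad n_0^2b_\dagger^3=\max\{n_0^{4/5},n_0^{1/2}n_1^{3/2}\}\ge n_1^2.\tag{8}$$
Use the panel with $b=1/\lceil1/b_\dagger\rceil$. Then $n_0b^2\ge1/4$, and Lemma 4 gives
$$E(\hat\theta_0-\theta_0)^2\lesssim\frac1{n_p}+\frac1{n_0}+\frac1{n_0^2b^3}.$$
If $b_\dagger=n_0^{-2/5}$, omit $\hat\theta_1$, at a cost $O(b^2)=O(n_0^{-2}b^{-3})$. Otherwise $n_1\asymp n_0b^2$, and including $\hat\theta_1$ costs at most a constant times
$$\frac1n+\frac{b^2}{n_1}+\frac b{n_1^2}\lesssim\frac1{n_0}+\frac1{n_0^2b^3}.$$
By (8), the total has the claimed order. ∎

### A.6 Lower bounds in Theorems 2 and 3

We use Le Cam's testing argument. Suppose a mixture of data laws has $\chi^2$ divergence at most $1$ from a null data law, and each component's target differs from the null target by at least $\gamma$. The total variation distance is then at most $1/2$, so every estimator has maximum risk at least $\gamma^2/16$. For independent observations, $1+\chi^2$ is multiplicative.

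Take $X_c$ constant, $T$ uniform on $[0,1]$, and $C$ independent and uniform on $[0,2]$. Use a marker as in A.0, with $p_j(t)=P(M=j\mid T=t)$. For a function $u$, write $\bar u(t)=\int_t^1u$.

Assayed events have density $e(X_c,t,1)G(t)p_j(t)$, and assayed censored patients have density $e(X_c,t,0)\bar p_j(t)/2$. The law of unassayed patients does not depend on $p$. Changing $p$ to $p+u$ therefore gives the per-patient divergences
$$\chi^2_{\rm cohort}\le L\sum_j\int_0^1\Big(\varepsilon_1\frac{u_j^2}{p_j}+\varepsilon_0\frac{\bar u_j^2}{\bar p_j}\Big)dt,\qquad\chi^2_{\rm panel}=\sum_j\frac{\bar u_j(0)^2}{\bar p_j(0)}.\tag{9}$$

**Early failures.** Let $0<b\le q$ and $0<a\le1$. Take a binary marker with $p_1=1/4$ on $[0,b/2]$ and $p_1=q/4$ elsewhere. For the alternative, increase $p_1$ by $a/4$ on $[0,b/2]$.

Under both laws $P(M=1)\le q/2$, so both belong to $\mathcal P(q)$. By (3), with $\zeta(t)=1-2t$, their targets differ by at least $ab/16$. The functions $\bar u_j$ vanish outside $[0,b/2]$. On that interval $|\bar u_j|\le ab$ and $\bar p_j\ge q/8$. By (9), the per-patient divergences sum to at most a constant times
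$$a^2\big(n_1b+n_0b^3/q+n_pb^2/q\big).$$
Choose the largest $a\le1$ that keeps this below a small constant. The minimax risk is then
$$\gtrsim\min\{b^2,\ b/n_1,\ q/(n_0b),\ q/n_p\}.$$
Taking $b=\min\{q,b_*\}$ and using (7) gives $\min\{\Psi(b),q/n_p\}$. With $n_p=0$ this proves Theorem 2. With $q=1$ it gives the second term of Theorem 3.

**Ordinary sampling error.** Take a binary marker with $p_1=1/2$ and $u_1(t)=a(1-2t)/2$, where $0<a\le1$. Then $\bar u_1(t)=-at(1-t)/2$, so the panel law is unchanged. The target changes by $a/6$, and (9) gives $\chi^2_{\rm cohort}\lesssim a^2(\varepsilon_0+\varepsilon_1)$. Taking $a^2$ to be a small multiple of $1/(n_0+n_1)$ gives the first term of Theorem 3.

**Nearly equal event times.** If $n_1>n_0$, the third term is bounded by a constant times the first. Assume $n_1\le n_0$, and put $K=2\lceil1/b_\dagger\rceil$ and $b=1/K\in[b_\dagger/4,b_\dagger/2]$.

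For vectors in $\mathbb R^3$, let $\langle y,z\rangle=\sum_{i,j}\operatorname{sgn}(i-j)y_iz_j$. For a three-valued marker,
$$\Delta=\int_0^1\langle p(t),\bar p(t)\rangle\,dt.$$
The null law has $p^0=(1/3,1/3,1/3)$ and $\Delta=0$. Define the closed curve
$$\beta(x)=\sin(2\pi x)\,(-1,1,0)+\{\cos(2\pi x)-\cos(4\pi x)\}\,(0,-1,1).$$
It satisfies $\beta(0)=\beta(1)=\int_0^1\beta=0$. Since $\langle(-1,1,0),(0,-1,1)\rangle=-1$, it also satisfies $\int_0^1\langle\beta',\beta\rangle=-2\pi$.

For signs $\sigma_1,\dots,\sigma_{K/2}$, set
$$u(t)=a\sigma_k\beta'(x)\quad\text{at }t=(k-1+x)b,\quad0\le x<1,\quad k\le K/2,$$
and set $u=0$ on $[1/2,1]$. For $a$ below an absolute constant, $p^0+u$ is a probability vector. On cell $k$ we have $\bar u(t)=-ab\sigma_k\beta(x)$. Thus $\bar u(0)=0$, and the panel law is unchanged.

Moreover $\int\bar u=0$ and $\int(1-t)u=\bar u(0)-\int\bar u=0$. Both terms of $\Delta$ that are linear in $u$ therefore vanish. For every choice of signs,
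$$\Delta=\int\langle u,\bar u\rangle=\frac K2\cdot2\pi a^2b^2=\pi a^2b.$$

The likelihood ratio of one cohort observation is $1+\sum_k\sigma_k\phi_k$, where $\phi_k$ has null mean zero and is supported on assayed patients with $Y$ in cell $k$. These supports are disjoint. Since $\bar p^0_j\ge1/6$ on $[0,1/2]$ and $n_1\le16n_0b^2$, (9) gives
$$nE_0\phi_k^2\lesssim a^2(n_1b+n_0b^3)\lesssim a^2n_0b^3.$$
For the uniform mixture over signs,
$$1+\chi^2=E_{\sigma,\sigma'}\Big(1+\sum_k\sigma_k\sigma_k'E_0\phi_k^2\Big)^n\le\prod_k\cosh(nE_0\phi_k^2)\le\exp\{O(a^4n_0^2b^5)\}.$$

Take $a^4=c/(n_0^2b^5)$. Since $n_0^2b^5\ge4^{-5}$, a small enough $c=c(L)$ makes $a$ admissible and gives $\chi^2\le1$. The minimax risk is therefore $\gtrsim a^4b^2\asymp1/(n_0^2b_\dagger^3)$. By (8), this is the third term of Theorem 3. The largest of the three lower bounds is at least one third of their sum. ∎

### A.7 Variance of joint weighting

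Use the laws of $X_c$, $T$ and $C$ from A.6, with $e=\varepsilon_\delta>0$. Let $M$ be Bernoulli$(q/2)$, independent of $(T,C,A)$. This law belongs to $\mathcal P(q)$, with $\Delta=0$ and $d_{ij}=(M_i-M_j)/2$.

The paired estimators of [1] have numerator kernel
$$\frac{A_iA_j}{e(Z_i)e(Z_j)}\,\frac{\delta_i\mathbf 1\{Y_i<Y_j\}}{G(Y_i)^2}\,d_{ij}.$$
Both of their denominators, averaged over pairs, converge to $1/2$. Because $\eta^-$ is constant, the unpaired jointly weighted estimator equals the self-normalised paired one. Adding the two first-order projections of the kernel and dividing by $1/2$ gives their common influence function,
$$\frac A{\varepsilon_\delta}\Big(M-\frac q2\Big)\Big\{\frac{\delta S(Y)}{G(Y)}-\int_0^Y\frac{dt}{G(t)}\Big\}.$$
The square of the expression in braces has a finite positive expectation on each of $\{\delta=0\}$ and $\{\delta=1\}$, and these expectations do not depend on $q$, $\varepsilon_0$ or $\varepsilon_1$. The variance of the influence function, divided by $n$, therefore has order $q/n_0+q/n_1$. ∎
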